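# Smooth Complementarity Equations from the Universal Barrier and a Characterization of the Ice Cream Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the complementarity equations given by the universal barrier of a cone $K\subset\Re^n$, $n\ge3$, are infinitely differentiable up to the optimum. Among cones whose boundary is smooth and positively curved away from the vertex, only the ice cream cone has this property everywhere. If an arbitrary cone has it near one smooth, positively curved boundary point, then the corresponding part of the boundary of the dual cone is algebraic, of degree at most $2^{n-2}$. For odd $n$ the same then holds for the entire boundary of the dual cone. For even $n$ the degree bound is attained by linear matrix inequalities of order $n-1$.

## 1 Introduction

Primal–dual interior point methods apply Newton's method to relaxed complementarity conditions, such as $x_iz_i=\mu$ or $XZ+ZX=2\mu I$. These equations remain smooth at $\mu=0$, although the barrier behind them becomes infinite. Adler and Alizadeh [AA95] derive such equations for the ice cream cone, the semidefinite cone and the $p$-cones. In a footnote they point out that the universal barrier of Nesterov and Nemirovskii [NN94] supplies complementarity equations, in principle, for every cone.

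In this work we ask for which cones those equations are smooth at $\mu=0$. We know of no earlier treatment of this question. Work on the universal barrier has dealt mainly with its relation to the characteristic function [Gül96] and with its parameter [BE14, LY18]. Smoothness at the optimum has been studied for the logarithmic barrier, because high order methods depend on it. In semidefinite programming the central path is analytic at $\mu=0$ under strict complementarity [Hal02], and in general after a substitution $\mu\mapsto\mu^N$ [BM23, MST26].

We work at boundary points where the cone is $C^\infty$ and positively curved. There the equations are always continuously differentiable, and the optimal pairs we consider are strictly complementary and nondegenerate. Nevertheless infinite differentiability is exceptional:

1. If it holds near one such point, the boundary of the dual cone is locally algebraic, of degree at most $2^{n-2}$. For odd $n$ this conclusion is global (Theorem 2.1).
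2. If all nonzero boundary points are of this kind, it holds everywhere only for the ice cream cone. For odd $n$ it suffices to test near one point (Theorem 2.2).
3. For even $n$ it holds at such points for every linear matrix inequality of order $n-1$, provided the matrix has corank one. These cones attain the degree bound (Theorem 2.3).

The closest earlier results belong to geometry. Sasaki [Sas88] studied the boundary expansion of the characteristic function, and our Lemma 3.1 is an expansion of that type. Theorem 2.2 is a real analog of Ramadanov's conjecture on the logarithmic term of the Bergman kernel [Ram81]. Koldobsky, Merkurjev and Yaskin [KMY17] proved that a smooth convex body whose parallel sections have polynomial volume is an ellipsoid of odd dimension; see also [Agr18], and [AKRY24] for even dimensions. Those theorems make assumptions on all sections of the body, while our hypothesis concerns only expansions at the boundary. The last step of our proof of Theorem 2.2 is a version of their arguments. Agranovsky [Agr20] conjectured that hypersurfaces with locally polynomial section volumes are quadrics, and proved a partial result under a hypothesis on the order of contact with a quadric. Our main tool, Lemma 4.1, bounds the order of contact with every algebraic hypersurface. Section 4.4 shows that germs with polynomial section volumes need not be quadrics.

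**Notation:** $K\subset\Re^n$ is a closed, pointed, convex cone with nonempty interior, and $K^*$ is its dual. We assume $n\ge3$ and put
$$h=n/2,\qquad m=n-2 .$$
We fix a unit vector $e\in\operatorname{Int}K$ and let $\Omega=\{z\in K^*: e^Tz=1\}$. *Smooth* means $C^\infty$. A function is smooth up to a boundary if it has a smooth extension across it. An *ice cream cone* is any image of $\{(x_0,\bar x):x_0\ge\|\bar x\|_2\}$ under an invertible linear map.

## 2 Complementarity equations

Consider the pair of problems
$$\min\{c^Tx: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\in K^*\}.\tag{1}$$
We call (1) *admissible* if $A$ has full row rank and both problems have interior feasible points. Up to normalization, the universal barrier is $B=\ln\varphi$, where
$$\varphi(x)=\int_{K^*}\exp(-x^Tz)\,dz$$
(see [Gül96]). It is analytic in $\operatorname{Int}K$, has a positive definite Hessian, and tends to infinity at $\partial K$. The central path of an admissible problem consists of the unique feasible solutions of
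$$x\in\operatorname{Int}K,\qquad z=-\mu\nabla B(x),\qquad\mu>0.\tag{2}$$
Every solution of (2) has $z\in K^*$ and $x^Tz=n\mu$. We also use
$$\rho=\varphi^{-1/h},$$
which is homogeneous of degree two.

### 2.1 Regular points

A nonzero point $x^*\in\partial K$ is *curved* if $\partial K$ is a smooth hypersurface near $x^*$ and its second fundamental form has rank $m$, the largest rank possible for a cone. We call $K$ *round* if all its nonzero boundary points are curved.

For a curved point $x'$ let $\nu(x')\in\partial\Omega$ be the normalized inward normal. It is the only point of $\Omega$ orthogonal to $x'$. We write $z^*=\nu(x^*)$. By Legendre duality, $\nu$ maps the boundary rays near $x^*$ diffeomorphically onto a neighborhood of $z^*$ in $\partial\Omega$, and this neighborhood is smooth and positively curved.

**Proposition 2.1** *For a curved point $x^*$ the following are equivalent.*

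*i. The function $\rho$ is smooth up to $\partial K$ near $x^*$.*

*ii. There is a smooth map $\mathbf F(x,z,\mu)$ into $\Re^n$, defined near $(x^*,z^*,0)$ and vanishing at that point, whose Jacobian in $(x,z)$ has rank $n$ and whose zeros with $\mu>0$ are exactly the nearby solutions of (2).*

*iii. There is a neighborhood $U$ of $x^*$ such that the central path is smooth up to $\mu=0$ for every admissible problem having an optimal pair $(x',z')$ with $x'\in U$ and $z'\ne0$.*

We call such a point *regular*. By (i), regularity is an open condition and does not depend on $e$. The proposition is proved in Section 3, and the three theorems below in Section 4.

**Theorem 2.1** *Let $x^*$ be a regular point of $K$. Then $\partial K^*$ is real analytic near $z^*$, and some irreducible form $f$ of degree at most $2^{n-2}$ vanishes on $\partial K^*$ near $z^*$. If $n$ is odd, $f$ vanishes on all of $\partial K^*$.*

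No smoothness is assumed here away from $x^*$.

### 2.2 Ice cream cones

For the standard ice cream cone, invariance shows that $\rho$ is a multiple of $x_0^2-\|\bar x\|^2$. Hence all its nonzero boundary points are regular. Our main result is the converse.

**Theorem 2.2** *For a round cone $K$ the following are equivalent.*

*i. Every nonzero boundary point is regular.*

*ii. The central path of every admissible problem is smooth up to $\mu=0$.*

*iii. $K$ is an ice cream cone.*

*If $n$ is odd, or if $\partial K\setminus\{0\}$ is real analytic, these conditions follow from the existence of one regular point.*

In dimension three roundness is not needed.

**Corollary 2.1** *A cone in $\Re^3$ with a regular point is an ice cream cone.*

**Proof:** By Theorem 2.1 the closed convex curve $\partial\Omega$ lies on an irreducible conic, so it is an ellipse. ∎

### 2.3 Linear matrix inequalities

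**Theorem 2.3** *Let $n$ be even and $K=\{x:M(x)\succeq0\}$, where $M$ is an injective linear map from $\Re^n$ to the symmetric matrices of order $n-1$ and $M(e)\succ0$. Then every curved point $x^*$ at which $M(x^*)$ has corank one is regular. For suitable $M$ and $x^*$, the form $f$ of Theorem 2.1 has degree exactly $2^{n-2}$.*

### 2.4 p–cones

**Corollary 2.2** *For $2<p<\infty$, the cone $\{x_0\ge\|\bar x\|_p\}$ has no regular point.*

**Proof:** Let $d=n-1$ and $1/p+1/q=1$, so that $1<q<2$. The curved points are those with no zero coordinate, and by symmetry we may take all coordinates positive. At a regular point, Theorem 2.1 gives a nonzero polynomial $f$ of degree at most $2^{d-1}$ that vanishes on an open part of $\{\bar z>0:\sum z_j^q=1\}$. By analyticity it vanishes on all of this set.

Suppose $q$ is irrational. Fixing generic small values of $z_3,\dots,z_d$, we find that $(\kappa-z_1^q)^{1/q}$ is an algebraic function of $z_1$ for some $\kappa>0$. Its expansion at $0$ contains the power $z_1^q$, which contradicts Puiseux's theorem.

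Suppose $q=k/l$ in lowest terms, so $l\ge2$ and $k\ge3$. The polynomial $f(u_1^l,\dots,u_d^l)$ is divisible by the irreducible polynomial $\sum u_j^k-1$. It is unchanged when the $u_j$ are multiplied by $l$-th roots of unity. So it is divisible by all $l^d$ polynomials $\sum\zeta_ju_j^k-1$ with $\zeta_j^l=1$. Hence $\deg f\ge kl^{d-1}>2^{d-1}$, a contradiction. ∎

## 3 The barrier near a curved point

### 3.1 The boundary expansion

Near a curved point $x^*$ we use the smooth coordinates
$$x=x'+se,\qquad x'\in\partial K,$$
in which $K$ is given by $s\ge0$. Integration along the rays of $K^*$ gives
$$\varphi(x'+se)=(n-1)!\int_\Omega(s+x'^Tz)^{-n}dz=(n-1)!\int_0^\infty\frac{V(x',t)}{(s+t)^n}\,dt,\tag{3}$$
where $V(x',t)=\frac{d}{dt}\operatorname{vol}\{z\in\Omega:x'^Tz\le t\}$.

On the hyperplane $e^Tz=1$ choose volume preserving affine coordinates $(\eta,\tau)\in\Re^m\times\Re$, with origin $z^*$ and $\tau=x^{*T}z$. Locally $\Omega=\{\tau\ge g(\eta)\}$, where $g$ is smooth, $g(0)=0$, $\nabla g(0)=0$ and $\nabla^2g(0)\succ0$. A boundary point $x'$ near $x^*$ acts as
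$$x'^Tz=\kappa\,\big(\tau-\xi^T\eta+g^*(\xi)\big),$$
where $g^*$ is the Legendre transform of $g$ and $(\kappa,\xi)$ is near $(1,0)$. For small $t$, therefore,
$$V(x',t)=\kappa^{-1}\operatorname{vol}\{\eta:\ g(\eta)-\xi^T\eta+g^*(\xi)\le t/\kappa\}.\tag{4}$$
By the Morse lemma with parameters, this is the integral of a smooth positive function over a ball of radius $\sqrt t$. Such an integral equals $t^{m/2}$ times a smooth even function of $\sqrt t$. Thus, for some $t_0>0$,
$$V(x',t)=t^{h-1}a(x',t)\qquad(0\le t\le2t_0),\tag{5}$$
with $a$ jointly smooth. Let $a_j(x')$ be the Taylor coefficients of $a$ at $t=0$. We have $a_0>0$.

**Lemma 3.1** *Put $\ell_j(s)=\ln s$ if $n$ is even and $j\ge h$, and $\ell_j(s)=1$ otherwise.*

*i. There are nonzero constants $c_j$, with $c_0>0$, such that for $N\ge n+k$*
$$\varphi(x'+se)=\sum_{j<N}c_j\,a_j(x')\,s^{j-h}\ell_j(s)+R_N(x',s),\tag{6}$$
*where $R_N$ is jointly $C^k$ up to $s=0$.*

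*ii. If $\partial\Omega$ is analytic near $\nu(x')$, then*
$$\varphi(x'+se)=s^{-h}\alpha(s)+\beta(s)\ell(s),$$
*where $\alpha,\beta$ are holomorphic near $0$, and $\ell=\ln s$ for even $n$, $\ell=1$ for odd $n$.*

**Proof:** The part of (3) with $t\ge t_0$ is smooth in $(x',s)$ and holomorphic in $s$ near $0$. To see this, split it with a smooth cutoff in $t$ that rises from $0$ to $1$ on $[t_0,2t_0]$. Use (5) for one piece and the integral over $\Omega$ for the other.

Let $E_r(s)=\int_0^{t_0}t^r(s+t)^{-1}dt$. Modulo functions holomorphic near $0$, we have
$$E_0=-\ln s,\qquad E_{-1/2}=\pi s^{-1/2},\qquad E_r=-sE_{r-1}.$$
Hence, modulo such functions,
$$(n-1)!\int_0^{t_0}\frac{t^{h-1+j}}{(s+t)^n}\,dt=(-\partial_s)^{n-1}E_{h-1+j}=c_js^{j-h}\ell_j(s),\qquad c_j\ne0.$$
The integral is positive, so $c_0>0$. Now expand $a$ by Taylor's formula. The remainder has a factor $t^N$ and contributes a $C^k$ function, by dominated convergence. This proves (i).

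In (ii), the analytic Morse lemma shows that $a(t)=a(x',t)$ is holomorphic near $0$. So is $(a(t)-a(-s))/(s+t)$, as a function of two variables. For small $t_0$ it follows that
$$\int_0^{t_0}\frac{t^{h-1}a(t)}{s+t}\,dt-a(-s)E_{h-1}(s)$$
is holomorphic near $s=0$. Differentiate $n-1$ times. ∎

Put $u=s^h\varphi$. Then $u(x',0)=c_0a_0(x')>0$ and $\rho=s\,u^{-1/h}$. So $\rho$ is smooth up to the boundary iff $u$ is. From (6) we also get
$$-s\,\partial_sB(x'+se)\to h\qquad(s\to0).\tag{7}$$

**Corollary 3.1** *If $u(x',\cdot)$ is smooth up to $s=0$ for each $x'$ near $x^*$, then $u$ is jointly smooth there. For even $n$ this happens iff $a_j(x')=0$ for all such $x'$ and all $j\ge h$.*

**Proof:** Let $n$ be even. The first nonzero $a_j(x')$ with $j\ge h$ contributes a multiple of $s^j\ln s$ to $u$, which makes $\partial_s^ju$ unbounded. If all these coefficients vanish, (6) shows that $u$ is jointly $C^k$ for every $k$.

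Let $n$ be odd. Then $s^hR_N$ is smooth in $s$. A smooth function cannot be asymptotic to a nonzero multiple of a nonintegral power of $s$. So $\partial_s^iR_N(x',0)=0$ for all $i\le k$ and all $x'$. Thus all derivatives of $R_N$ of order at most $k$ vanish on $s=0$, and $s^hR_N$ is jointly $C^k$. ∎

### 3.2 Proof of Proposition 2.1

*(i) implies (ii).* Extend $\rho$ smoothly. It is a defining function of $K$ with $e^T\nabla\rho>0$. Put $\lambda=e^Tz/e^T\nabla\rho(x)$ and consider the $n$ equations
$$z-\lambda\nabla\rho(x)+\frac{\lambda\rho(x)}{h}\,e=\mu e.\tag{8}$$
Taking the inner product with $e$ shows that (8) is equivalent to $\lambda\rho=h\mu$ together with $z=\lambda\nabla\rho$. For $\mu>0$ this is (2), since $B=-h\ln\rho$. At $(x^*,z^*)$, variations of $z$ orthogonal to $e$ are mapped identically by the Jacobian. The variation of $x$ along $e$ is mapped to a vector not orthogonal to $e$. So the rank is $n$.

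*(ii) implies (iii).* The complementary pairs near $(x^*,z^*)$ form the $n$-dimensional manifold
$$\mathcal N=\{(x',\lambda\nu(x')):x'\in\partial K,\ \lambda>0\}.$$
By the rank condition, the zeros of $\mathbf F(\cdot,\cdot,0)$ also form an $n$-dimensional manifold, and each of them is a limit of zeros with $\mu>0$. They are therefore complementary pairs, and they fill a neighborhood of $(x^*,z^*)$ in $\mathcal N$.

Take a problem as in (iii), and scale $c$ so that $z'=\nu(x')$. Let $L=\ker A$. By the implicit function theorem it suffices to show that no nonzero $(\Delta x,\Delta z)\in L\times L^\perp$ is tangent to $\mathcal N$ at $(x',z')$.

On this tangent space, $\Delta x^T\Delta z$ is a nonzero multiple of the second fundamental form at $\Delta x$. That form is semidefinite with kernel $\Re x'$. So $\Delta x^T\Delta z=0$ makes $\Delta x$ a multiple of $x'$. If $x'\in L$, every dual feasible $z$ has $x'^Tz=x'^Tz'=0$, contrary to admissibility. Hence $\Delta x=0$, and $\Delta z$ is a multiple of $z'$. In the same way $z'\notin L^\perp$, so $\Delta z=0$.

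*(iii) implies (i).* Minimize $e^Tx$ over $(x'+\Re e)\cap K$. This problem is admissible and has the optimal pair $(x',\nu(x'))$. Its central path is given by $\mu=-1/\partial_sB$. By (iii) and (7), $s(\mu)$ is smooth with $s'(0)=h$. Its inverse is then smooth, and so is $\partial_s\ln u=h/s-1/\mu(s)$. Corollary 3.1 completes the proof. ∎

**Remark.** At any curved point, (6) shows that $u$ is $C^k$ for every integer $k<h$, and that its derivatives of order $k+1$ are $o(1/s)$. Hence $\rho$ is $C^{k+1}$, and the equations (8) are $C^k$ up to the boundary. In particular they are always $C^1$.

## 4 Cones with regular points

### 4.1 A bound on the order of contact

Fix $z^\circ\in\operatorname{Int}K^*$. Each point of $K^*$ can be written uniquely as $z+rz^\circ$ with $z\in\partial K^*$ and $r\ge0$. In these coordinates Lebesgue measure is a product $d\sigma(z)\,dr$. Therefore
$$(x^Tz^\circ)\,\varphi(x)=\int_{\partial K^*}\exp(-x^Tz)\,d\sigma(z).\tag{9}$$
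The measure $\sigma$ is homogeneous of degree $n-1$. In polar coordinates it induces a finite positive measure $\omega$ whose support is all of $\partial\Omega$. Near $z^*$, $\omega$ has a smooth positive density.

For a polynomial $P$ on the hyperplane $e^Tz=1$, let $\operatorname{ord}P$ be the order of vanishing of $P(\eta,g(\eta))$ at $\eta=0$. It may be infinite.

**Lemma 4.1** *Let $x^*$ be regular. Then every polynomial $P$ satisfies*
$$\operatorname{ord}P\le2\deg P\quad\text{or}\quad\operatorname{ord}P=\infty.$$
*If $n$ is odd and $\operatorname{ord}P=\infty$, then $P$ vanishes on all of $\partial\Omega$.*

**Proof:** Let $D=\deg P$ and $N=\operatorname{ord}P$. Extend $P$ to a form of degree $D$ on $\Re^n$. Apply the differential operator $P(-\partial)^2$ to (9), put $x=x^*+se$, and integrate along rays. Up to a positive constant the result is
$$\psi(s)=\int_{\partial\Omega}\frac{P^2}{(s+\tau)^{\,n+2D-1}}\,d\omega.$$
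On the other hand $\varphi=s^{-h}u$ with $u$ jointly smooth, and we have taken $2D$ derivatives. So
$$s^{h+2D}\psi(s)\ \text{ is smooth up to }s=0.\tag{10}$$
On $\partial\Omega$, the function $\tau$ is comparable to $|\eta|^2$ near $z^*$ and is bounded away from zero elsewhere. Suppose that $N>2D+h$.

*Let $n$ be odd.* Since $2N-2(n+2D-1)>-m$, the integral defining $\psi$ converges at $s=0$. This includes the case $N=\infty$. By monotone convergence $\psi(s)$ tends to this finite value. But $h+2D$ is not an integer, so (10) allows no finite limit other than zero. The integrand is nonnegative, and hence $P=0$ on $\partial\Omega$.

*Let $n$ be even and $N$ finite.* Put $i=N-2D-h$. Then $\psi^{(i)}(s)$ is a nonzero multiple of
$$\int_{\partial\Omega}\frac{P^2}{(s+\tau)^{N+m/2}}\,d\omega .$$
Near $z^*$ we have $P=P_N(\eta)+O(|\eta|^{N+1})$, with $P_N$ a nonzero form of degree $N$. Polar coordinates in $\eta$ show that, for small $s$, the integral lies between two positive multiples of $\ln(1/s)$. By (10), however, $\psi^{(i)}$ is a smooth function divided by an integral power of $s$. Such a function is either bounded or grows at least like $1/s$. This is a contradiction.

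In both cases we have shown that a finite order is at most $2D+h$. Applying this to $P^j$ gives $jN\le2jD+h$ for all $j$. Hence $N\le2D$. ∎

### 4.2 Proof of Theorem 2.1

Let $I$ be the set of polynomials in $(\eta,\tau)$ of infinite order. It is the kernel of a homomorphism into the ring of formal power series in $\eta$, so it is a prime ideal. By Lemma 4.1, a polynomial of degree at most $D$ is determined modulo $I$ by the terms of order at most $2D$ in its series. Thus
$$\dim\big(\Re[\eta,\tau]_{\le D}/I_{\le D}\big)\le\binom{2D+m}{m}=\frac{2^mD^m}{m!}+O(D^{m-1}).\tag{11}$$
There are $m+1$ variables, so (11) forces $I\ne0$. Also $I$ contains no nonzero polynomial in $\eta$ alone. Hence $I$ has height one and is generated by an irreducible polynomial $f$. The left side of (11) is then $(\deg f)D^m/m!+O(D^{m-1})$, and so $\deg f\le2^m$. The form in the theorem is the homogenization of $f$. It remains to prove that $f$ vanishes as claimed and that $g$ is analytic.

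*Odd $n$.* Lemma 4.1 shows that $f=0$ on $\partial\Omega$. A continuous function on a ball that satisfies a nontrivial polynomial equation is semialgebraic. A smooth semialgebraic function is analytic [BCR98, Proposition 8.1.8]. So $\partial\Omega$ is analytic wherever it is smooth, and in particular near $z^*$.

*Even $n$.* By Corollary 3.1, $a_h$ vanishes near $x^*$. We show that this is an elliptic equation for $g$. Take $\kappa=1$ and $\xi=\nabla g(\eta)$ in (4). Integrating over a small neighborhood of $v=0$, we get from (5), as $\varepsilon\to0$,
$$\int\exp\Big(-\frac{g(\eta+v)-g(\eta)-\xi^Tv}{\varepsilon}\Big)dv\ \sim\ \sum_j\Gamma(h+j)\,a_j\,\varepsilon^{h-1+j}.$$
Now apply Laplace's method, replacing $v$ by $\sqrt\varepsilon\,v$. It shows that $a_j$ is a positive multiple of the expected value of the coefficient of $\varepsilon^j$ in
$$\exp\Big(-\sum_{i\ge3}\frac{\varepsilon^{i/2-1}}{i!}\,\nabla^ig(\eta)[v,\dots,v]\Big),$$
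where $v$ is a centered Gaussian vector with covariance $(\nabla^2g(\eta))^{-1}$.

This expected value is a polynomial in the entries of $(\nabla^2g)^{-1}$ and the derivatives of $g$. For $j=h$ the highest derivatives have order $n+2$. They occur only in the linear term
$$-\frac1{(n+2)!}\,\mathrm E\,\nabla^{n+2}g(\eta)[v,\dots,v].$$
Its symbol is $-\mathrm E(\theta^Tv)^{n+2}/(n+2)!$, which is nonzero for every real $\theta\ne0$. So $a_h=0$ is an elliptic equation that depends analytically on the derivatives of $g$. Smooth solutions of such equations are real analytic [Mor58]. Thus $g$ is analytic. The function $f(\eta,g(\eta))$ has zero Taylor series, so it vanishes near $0$. ∎

### 4.3 Proof of Theorem 2.2

Consider an admissible problem with an optimal pair $(x',z')$. If $x'=0$, its central path is $(\mu x(1),z(1))$. If $z'=0$, it is $(x(1),\mu z(1))$. Otherwise $x'$ is a curved point. So Proposition 2.1 gives the equivalence of (i) and (ii). We have already seen that (iii) implies (i).

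Now assume (i), or one of the hypotheses in the last sentence of the theorem. Since $K$ is round, $\partial\Omega$ is smooth and is the image of $\nu$. It is in fact analytic:

- Under (i), this follows from Theorem 2.1.
- For odd $n$ and one regular point, it was shown in Section 4.2.
- If $\partial K\setminus\{0\}$ is analytic, then so is $\nu$.

It remains to deduce (iii) from this analyticity and one regular point $x^*$. Let $x'$ be a regular point near $x^*$, and let $T=\max_{z\in\Omega}x'^Tz$. By (3), the function $\varphi(x'+se)$ extends to
$$\Phi(s)=(n-1)!\int_0^T\frac{V(x',t)}{(s+t)^n}\,dt,\qquad s\in\mathbb C\setminus[-T,0].$$
On the same domain define
$$G(s)=[s(s+T)]^h\,\Phi(s),$$
using the branch of the power that behaves like $s^n$ at infinity. We show that $G$ is constant.

For $0<t<T$ the hyperplane $x'^Tz=t$ meets $\partial\Omega$ transversally, so $V(x',t)$ is analytic in $t$. Deforming the path of integration, we can continue $G$ across $(-T,0)$ from either side. The jump of $G$ across this interval is therefore real analytic.

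Since $x'$ is regular, $u=\alpha+s^h\beta\ell$ is smooth, and this forces $\beta=0$ in Lemma 3.1(ii). So $G=(s+T)^h\alpha(s)$ is holomorphic in a full neighborhood of $0$. The jump vanishes near $0$, and hence on all of $(-T,0)$. Thus $G$ is holomorphic on $\mathbb C\setminus\{-T\}$.

The point $x''=Te-x'$ is a nonzero boundary point of $K$, and $-(x'+se)=x''+(-T-s)e$. Lemma 3.1(ii) at $x''$ gives $\Phi(s)=O(|s+T|^{-h})$. So the singularity of $G$ at $-T$ is removable. Finally $G(s)\to\varphi(e)$ at infinity. By Liouville's theorem $G=\varphi(e)$, that is,
$$\rho(x'+se)=\rho(e)\,s(s+T)\qquad(s>0).\tag{12}$$

This argument applies to every unit vector $e\in\operatorname{Int}K$. Fix one of them, $e_0$. For $x$ near $x^*+e_0$ and $e$ near $e_0$, the line $x+\Re e$ meets $\partial K$ at a regular point. Then (12) gives $\nabla^3\rho(x)[e,e,e]=0$. Hence $\nabla^3\rho$ vanishes on an open set. Being analytic and homogeneous of degree two, $\rho$ is a quadratic form.

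The Hessian of $B=-h\ln\rho$ is positive definite. So $\rho$ is negative definite on the hyperplane orthogonal to $\nabla\rho(e)$, while $\rho(e)>0$. Its signature is therefore $(1,n-1)$. Since $\rho$ vanishes on $\partial K$, the set $\operatorname{Int}K$ is a component of $\{\rho>0\}$, and $K$ is an ice cream cone. ∎

### 4.4 Proof of Theorem 2.3

After a congruence we may assume that $w^*=(1,0,\dots,0)^T$ spans the kernel of $M(x^*)$. Near $x^*$ write
$$M(x)=\begin{pmatrix}M_0&v^T\\ v&M_1\end{pmatrix},\qquad r(x)=M_0-v^TM_1^{-1}v,\qquad w(x)=\begin{pmatrix}1\\-M_1^{-1}v\end{pmatrix},$$
where $M_1\succ0$. Define the quadratic map $Z:\Re^{n-1}\to\Re^n$ by $x^TZ(w)=w^TM(x)w$. Locally $K=\{r\ge0\}$, and $\nabla r(x)=Z(w(x))\ne0$.

The normal map $\nu$ has rank $m$, and it factors through $x'\mapsto w(x')$, whose values lie in an affine space of dimension $m$. It follows that $Z$ maps a narrow open cone $W$ around $w^*$ diffeomorphically onto a conic neighborhood of $z^*$ in $\partial K^*$. The measure $\sigma$ pulls back to $J(w)\,dw$, where
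$$J=\pm\det\big(z^\circ,\partial Z/\partial w_0,\dots,\partial Z/\partial w_m\big)$$
is a form of degree $n-1$.

On the rest of $\partial K^*$, the function $x^{*T}z$ is at least a positive multiple of $\|z\|$. On $\{w_0\ge0\}\setminus W$, the form $w^TM(x^*)w$ is at least a positive multiple of $\|w\|^2$. Integrals over these two sets are therefore smooth in $x$ near $x^*$, and (9) becomes
$$(x^Tz^\circ)\,\varphi(x)=\int_{w_0>0}\exp\big(-w^TM(x)w\big)J(w)\,dw+\text{a smooth function}.$$
Substitute $w=w_0\,w(x)+(0,\bar w)$, so that $w^TM(x)w=rw_0^2+\bar w^TM_1\bar w$. Integration in $\bar w$ removes the terms of $J$ that are odd in $\bar w$. With smooth coefficients $b_i$, the integral equals
$$\sum_{i=0}^{h-1}b_i(x)\int_0^\infty w_0^{\,n-1-2i}\exp(-rw_0^2)\,dw_0=\frac12\sum_{i=0}^{h-1}\Gamma(h-i)\,b_i(x)\,r^{i-h}.$$
Since $h$ is an integer, $r^h\varphi$ is smooth up to the boundary. The quotient $r/s$ is smooth and positive, so $u$ is smooth and $x^*$ is regular.

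For the degree, start with the ice cream cone in the form
$$M(x)=\begin{pmatrix}x_0+x_1&\tilde x^T\\ \tilde x&(x_0-x_1)I_m\end{pmatrix},\qquad x^*=(1,-1,0,\dots,0)^T,$$
where $\tilde x\in\Re^m$. Under a small perturbation of $M$, the hypotheses of the theorem persist at a nearby zero of $r$. For a generic perturbation, $Z$ is the quadratic Veronese embedding of $\mathbb P^m$ followed by a general linear projection to $\mathbb P^{m+1}$. The Veronese variety has degree $2^m$, and a general projection maps it birationally onto a hypersurface of the same degree [Har92, Lectures 7 and 18]. Since $f\circ Z$ vanishes on an open real set, $f$ vanishes on this hypersurface. Hence $\deg f\ge2^m$, and Theorem 2.1 gives equality. ∎

**Remark.** For even $n$, Corollary 3.1 shows that regularity depends only on the germ of $\partial K$. So a round cone that agrees with an ice cream cone near one ray has regular points, and the last sentence of Theorem 2.2 does not extend to all round cones of even dimension.

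A regular germ that is not a quadric can be written down explicitly for $n=4$:
$$g(\eta)=(\eta_1-\eta_2^2)^2+\eta_2^2 .$$
The area preserving substitution $w=(\eta_1-\eta_2^2,\eta_2)$ makes $g(\eta)-\xi^T\eta$ quadratic for every $\xi$. The areas (4) are therefore linear in $t$, although the surface $\tau=g(\eta)$ is an irreducible quartic.
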